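# The Sparsity Bound for Depth-4 Multilinear Circuits Is $s^{\Theta(k)}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a simple and minimal multilinear $\Sigma\Pi\Sigma\Pi(k)$ circuit that computes zero and whose multiplication gates are products of $s$-sparse polynomials. We prove that, over every field, each multiplication gate has at most $s^{O(k)}$ monomials. The previous bound, due to Saraf and Volkovich, was $s^{O(k^2)}$. It is the structural result behind the reconstruction algorithm of Bhargava, Saraf and Volkovich [BSV19]. An example with $s^{2(k-2)}$ monomials, for even $s$, shows that only the constant in our exponent can be improved.

As a consequence, the distance between gates that forces such a circuit to be unique is $s^{\Theta(k)}$, over fields with at least $2k$ elements.

## 1 Introduction

A multilinear $\Sigma\Pi\Sigma\Pi(k)$ circuit is an expression

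$$C=\sum_{i=1}^k F_i=\sum_{i=1}^k\prod_{j=1}^{d_i}P_{ij},$$

where every *gate* $F_i$ is a nonzero multilinear polynomial. We write $\|f\|$ for the number of monomials of $f$. We write $\lambda(C)\le s$ if the factors can be chosen so that every $\|P_{ij}\|\le s$, which holds in any circuit of size $s$. The circuit is an *identity* if it computes zero. It is *simple* if its gates have no nonconstant common factor, and *minimal* if no nonempty proper subset of them sums to zero.

Two circuits for the same polynomial differ by an identity. The structure of identities therefore controls how much of a circuit can be recovered from its polynomial. The basic result here is the *Sparsity Bound* of Saraf and Volkovich [SV18]: in a simple and minimal identity with $\lambda(C)\le s$, every gate has fewer than $s^{5k^2}$ monomials.

Bhargava, Saraf and Volkovich use this bound to show that two gates that are far apart cannot belong to the same minimal identity [BSV19, Corollary 4.8]. This lets their algorithm isolate one gate and evaluate it. In discussing larger top fan-in, they point out that the bound says nothing once $k=\Omega(\sqrt{n/\log s})$, where $n$ is the number of variables [BSV19, Section 6].

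We determine how far this part of their work can be improved. The correct exponent is linear in $k$, and the bound becomes vacuous only at $k=\Theta(n/\log s)$.

### 1.1 Our Results

Throughout, the field $\mathbb F$ is arbitrary unless stated otherwise, $s\ge2$ is an integer, and $c=10368$.

**Theorem 1.** *Let $C=\sum_{i=1}^kF_i$ be a simple and minimal multilinear $\Sigma\Pi\Sigma\Pi(k)$ identity with $\lambda(C)\le s$. Then $\|F_i\|\le s^{c(k-1)}$ for every $i$.*

Equivalently, such an identity with a gate of sparsity $N$ needs top fan-in $\Omega(\log_sN)$. The earlier lower bound was $\Omega(\sqrt{\log_sN})$. The following examples match the new one.

**Theorem 2.** *There are simple and minimal multilinear identities with $\lambda(C)\le s$ of the following two kinds.*

1. *For every $k\ge3$ and even $s$: top fan-in $k$, and a gate with $s^{2(k-2)}$ monomials.*
2. *For every $n\ge1$ and every $s$: $n$ variables, top fan-in $\lceil n/\lfloor\log_2s\rfloor\rceil+2$, and a gate with $2^n$ monomials.*

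The distance between two gates is $\Delta(f,g)=\max\{\|f\|,\|g\|\}/\|\gcd(f,g)\|$, as in [BSV19]. We obtain the order of the exponent at which distant circuits become unique.

**Corollary 1.1.** *Let $C$ be a multilinear circuit with $k$ gates and $\lambda(C)\le s$, in which all pairwise distances exceed $s^{2ck}$. Any equivalent multilinear circuit $C'$ with at most $k$ gates and $\lambda(C')\le s$ has the same gates as $C$. If $k\ge2$, $s$ is even and $|\mathbb F|\ge2k$, this can fail when all pairwise distances equal $s^{2k-2}$.*

The lower bound on the top fan-in also holds for circuits that compute multiples.

**Corollary 1.2.** *Let $Q$ be a multilinear product of $s$-sparse polynomials. A simple and minimal multilinear $\Sigma\Pi\Sigma\Pi(k)$ circuit with $\lambda(C)\le s$ that computes a nonzero multiple of $Q$ has $k\ge\frac1c\log_s\|Q\|$.*

For depth 3, a short version of the argument gives small constants. The *rank* of a $\Sigma\Pi\Sigma$ circuit is the dimension spanned by the linear parts of its affine factors.

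**Theorem 3.** *In every characteristic, a simple and minimal multilinear $\Sigma\Pi\Sigma(k)$ identity has rank at most $5(k-2)$. Rank $3(k-2)$ occurs for every $k\ge3$.*

**Remark 1.3.** We have not optimized $c$. Theorem 1 is numerically better than $s^{5k^2}$ only once $k$ exceeds about 2000. Our results are structural, and we do not claim a faster reconstruction algorithm.

### 1.2 Related Work

The closest result is the Sparsity Bound of [SV18], and we know of no earlier improvement of its quadratic exponent. A quadratic exponent also appears in the Jacobian approach to these circuits [ASSS16]. Identities with gates of sparsity $s^{\Omega(k)}$ are not hard to build, and as far as we recall this is already noted in [SV18]. The new direction is the upper bound.

Suppose all gates are products of $s$-sparse polynomials over the *same* partition of the variables. Then they are product tensors, and the splitting theorem of Lovitz and Petrov [LP23] gives the bound $s^{k-2}$. Theorem 1 shows that the exponent stays linear when each gate has its own partition. In the same sense, Corollary 1.1 is an analogue of Kruskal's uniqueness theorem. Its example is the usual Vandermonde one (compare [Der13]).

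Rank bounds for depth-3 identities began with Dvir and Shpilka [DS07]. Saxena and Seshadhri [SS13] proved $O(k^2)$ over the reals and $O(k^2\log d)$ for degree $d$ over any field. The latter gives $O(k^2\log k)$ for multilinear circuits. Without multilinearity, the rank can grow with the degree in positive characteristic [KS07].

Our proof uses several known ideas:

- The outline follows the Hall-type proof of Tarsi's lemma on minimally unsatisfiable formulas [AL86].
- The operator that eliminates a gate is that of [KMSV13, SV18].
- Replacing a set system by its standard monomials is a tool from the theory of shattering [ARS02].
- Lemma 3.2 is a weighted form of a theorem of Wanless and Wood [WW22]. Its proof, and that of Lemma 4.4, use an induction in the style of the Local Lemma and of Rosenfeld [Ros20].

### 1.3 Organization

Section 2 outlines the proof, and Section 3 collects combinatorial tools. Section 4 contains the structural lemmas and the examples. Section 5 proves the main theorem and its consequences. Section 6 lists open questions.

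## 2 Overview of Proof

### 2.1 The case of univariate factors

Suppose that $F_1=\prod_{j=1}^n(x_j-a_j)$ and that all other gates are also products of univariate polynomials. Say that $F_i$ *differs* at $x_j$ if $x_j-a_j$ does not divide it. In that case a substitution or a derivative in $x_j$ kills $F_i$ but does not kill $x_j-a_j$.

If $n\ge k$, Hall's theorem gives a nonempty set $U$ of variables such that the gates that differ somewhere in $U$ can be matched to distinct variables of $U$ at which they differ. We kill all these gates at once. The remaining gates share all the factors of $F_1$ on $U$, and their sum is nonzero by minimality. That sum survives, which is a contradiction. So $n<k$.

### 2.2 The general case

We keep this outline. In particular, we never merge gates or induct on $k$.

**Weights.** The number of variables no longer measures sparsity. We give each variable of $F_1$ a weight, derived from the entropy of a random standard monomial of its support. Each irreducible factor of $F_1$ has weight at most 1, and the total weight is at least $\frac12\log_s\|F_1\|$. The goal is to bound the total weight by $O(k)$.

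**Two ways to kill a gate.** Consider a factor $P$ of $F_i$ that does not divide $F_1$. If $P$ is light, we eliminate one of its variables and leave its other variables untouched. If $P$ is heavy, its $s$ monomials miss some pattern that occurs in $F_1$, and we extract the coefficient of that pattern. Either option reserves a set of constant weight.

**Peeling.** The options of different gates may compete for the same variables. If they cannot be spread out fractionally, minimax duality tells us which variables to discard from $U$. The discarded weight can be charged to the gates at a constant cost per gate. So if the total weight is a large multiple of $k$, some nonempty $U$ has a fractional solution.

**Rounding.** We then pick one option per gate, and one monomial of $F_1$ that serves all heavy options. Union bounds would lose logarithmic factors here. Lemmas 3.2 and 4.4 lose only constants.

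## 3 Preliminaries

### 3.1 Sparse Polynomials

We identify a multilinear monomial $M$ with its $0/1$ exponent vector, and write $M_A$ for its restriction to a set $A$ of variables. The set of monomials of $f$ is $\operatorname{supp}f$, and its set of variables is $\operatorname{var}(f)$.

If $gh$ is nonzero and multilinear, then $g$ and $h$ are variable-disjoint. Hence $\operatorname{supp}(gh)=\operatorname{supp}g\times\operatorname{supp}h$ and $\|gh\|=\|g\|\|h\|$. A product of $s$-sparse polynomials is called *$s$-sparse-split*. If it is nonzero and multilinear, all its irreducible factors are $s$-sparse.

### 3.2 Standard Monomials

Fix a monomial order. For nonempty $T\subseteq\{0,1\}^A$, let $\mathrm{SM}(T)$ be the family of sets $\sigma\subseteq A$ such that $\prod_{z\in\sigma}z$ is not the leading monomial of any polynomial in $\mathbb R[A]$ that vanishes on $T$. This definition does not involve $\mathbb F$.

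**Lemma 3.1.** *The family $\mathrm{SM}(T)$ is closed under taking subsets and has $|T|$ members. For $T,T'$ on disjoint sets of variables,*
$$\mathrm{SM}(T\times T')=\{\sigma\cup\sigma':\sigma\in\mathrm{SM}(T),\ \sigma'\in\mathrm{SM}(T')\}.$$

*Proof.* The monomials that are not leading monomials of the vanishing ideal are closed under division, and they form a basis of the functions on $T$ [CLO15, Chapter 5]. They are multilinear because $z^2-z$ vanishes on $T$. In the product formula, the inclusion $\subseteq$ follows from the definition, and both sides have the same size. □

### 3.3 Transversals

**Lemma 3.2.** *Let $o_1,\dots,o_m$ be independent random variables with finite ranges, and let $\delta(\cdot,\cdot)\ge0$. Suppose that for every $i$,*
$$\sum_{j\ne i}\mathbb E\big[\delta(o_i,o_j)+\delta(o_j,o_i)\big]\le\tfrac14 .$$
*Then with positive probability, $\sum_{j\ne i}\delta(o_i,o_j)<1$ for all $i$.*

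*Proof.* Choose further independent thresholds $\theta_i$, uniform in $[0,1]$. For $I\subseteq[m]$, let $E_I$ be the event that $\sum_{l\in I\setminus\{j\}}\delta(o_j,o_l)<\theta_j$ for all $j\in I$. We show by induction on $|I|$ that $\Pr[E_{I\cup\{i\}}]\ge\frac12\Pr[E_I]$ for $i\notin I$.

If $E_I$ holds and $E_{I\cup\{i\}}$ fails, then one of the following occurs:

- $\theta_i\le\sum_{j\in I}\delta(o_i,o_j)$;
- for some $j\in I$, the threshold $\theta_j$ lies in an interval of length $\delta(o_j,o_i)$ determined by $o_1,\dots,o_m$.

The event $E_{I\setminus\{j\}}$ contains $E_I$ and does not depend on $o_i,o_j,\theta_i,\theta_j$. Therefore
$$\Pr[E_I]-\Pr[E_{I\cup\{i\}}]\le\sum_{j\in I}\Pr[E_{I\setminus\{j\}}]\cdot\mathbb E\big[\delta(o_i,o_j)+\delta(o_j,o_i)\big].$$
By induction $\Pr[E_{I\setminus\{j\}}]\le2\Pr[E_I]$, so the right side is at most $\frac12\Pr[E_I]$. Hence $\Pr[E_{[m]}]\ge2^{-m}$. □

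The next two results are needed only for Theorem 3.

**Lemma 3.3** (Haxell [Hax11]; see also [HW23, Theorems 7 and 16]). *Partition the vertices of a graph into nonempty independent classes. Suppose no independent set meets every class. Then there is a nonempty set $I$ of classes, and at most $|I|-1$ edges within their union, such that every vertex of these classes is adjacent to an endpoint of one of these edges.*

**Lemma 3.4** (Rado [Rad42]). *Let $S_1,\dots,S_m$ be finite sets of vectors such that the union of any $r$ of them spans dimension at least $r$. Then one can choose linearly independent vectors, one from each set.*

## 4 Depth-4 Multilinear Identities

**Definition 4.1.** Nonzero polynomials $F_1,\dots,F_k$ are *connected* if, for every partition of $[k]$ into two nonempty sets, the $\mathbb F$-spans of the two subfamilies share a nonzero polynomial.

The gates of a minimal identity are connected, since the two subsums are nonzero and are negatives of each other.

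In Sections 4.1–4.3 and 5.1–5.2 we work in the following setting.

> **Setting.** $F_1,\dots,F_k$ are connected multilinear polynomials with no nonconstant common factor. The polynomials $F_2,\dots,F_k$ are $s$-sparse-split, and $Q$ is a nonconstant $s$-sparse-split divisor of $F_1$.

Write $Q=Q_1\cdots Q_d$ with each $Q_j$ irreducible. Call the sets $X_j=\operatorname{var}(Q_j)$ *parts*, and let $X$ be their union. Gate $i$ *differs at* $y\in X_j$ if $Q_j\nmid F_i$. In that case let $P_{i,y}$ be the irreducible factor of $F_i$ that contains $y$, or $1$ if there is none. Put
$$B(i,y)=\operatorname{var}(P_{i,y})\cup\{y\},\qquad Z(i,y)=B(i,y)\cup X_j .$$

For $U\subseteq X$, let $N(U)$ be the set of gates that differ at some variable of $U$. We always have $1\notin N(U)$. If $U$ is nonempty then so is $N(U)$, because the gates have no common factor.

### 4.1 Killing Gates

**Lemma 4.2.** *Let $\emptyset\ne U\subseteq X$. There is no partition $N(U)=L\sqcup H$, with variables $y_i\in U$ for $i\in L$, a set $A\subseteq U$ and a monomial $M$ of $Q$, such that all of the following hold.*

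1. *Every $i\in L$ differs at $y_i$.*
2. *For $i\in L$, the set $Z(i,y_i)$ is disjoint from $A$ and contains no $y_{i'}$ with $i'\ne i$.*
3. *For $i\in H$, no monomial of $F_i$ agrees with $M$ on $A$.*

*Proof.* Suppose these objects exist. Let $Y=\{y_i:i\in L\}$, and let $R$ be the ring of polynomials in the variables outside $Y\cup A$. For $i\in L$, write $P_{i,y_i}=P_i^0+y_iP_i^1$. By condition 2, $P_i^0,P_i^1\in R$. Define
$$D_i(f^0+y_if^1)=P_i^0f^1-P_i^1f^0,$$
where $f^0$ and $f^1$ do not involve $y_i$.

Let $\Lambda$ be the composition of all the $D_i$ with the extraction of the coefficient of $M_A$, as a polynomial in $A$. These maps are $R$-linear and act on disjoint variables, so they commute. For $i\in L$ we have $D_i(F_i)=0$. For $i\in H$ the extraction kills $F_i$. Thus $\Lambda$ vanishes on the span of the gates in $N(U)$.

By connectivity, this span contains a nonzero $G$ that is also in the span of the other gates. Let $J$ index the parts that meet $U$. Each of the other gates is divisible by $Q_j$ for all $j\in J$. Hence $G=G'\prod_{j\in J}Q_j$, and $G'\in R$ by multilinearity. It follows that
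$$0=\Lambda(G)=G'\prod_{j\in J}\Lambda_j(Q_j),$$
where $\Lambda_j$ consists of the operations on variables of $X_j$. We show that no factor is zero.

If $X_j\cap Y=\emptyset$, then $\Lambda_j(Q_j)$ is the coefficient of $M_{A\cap X_j}$ in $Q_j$. This is nonzero because $M_{X_j}\in\operatorname{supp}Q_j$.

Otherwise, by condition 2, $X_j$ contains exactly one $y_i$ and is disjoint from $A$. Write $Q_j=Q^0+y_iQ^1$. If $D_i(Q_j)=0$, then $P_{i,y_i}Q^1=P_i^1Q_j$. The irreducible $Q_j$ does not divide $Q^1$, which is nonzero and free of $y_i$. So $Q_j$ divides $P_{i,y_i}$, and hence $F_i$. This contradicts condition 1. □

### 4.2 Weights

Let $\mathcal S=\mathrm{SM}(\operatorname{supp}Q)$, and let $\sigma$ be uniform in $\mathcal S$. By Lemma 3.1, the sets $\sigma\cap X_j$ are independent, and each is uniform in $\mathcal S_j=\mathrm{SM}(\operatorname{supp}Q_j)$. Also $|\mathcal S_j|\le s$.

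Order the variables of each part. For $z\in X_j$, let $p_z(\sigma)$ be the probability that a uniform member of $\mathcal S_j$ contains $z$, given that it agrees with $\sigma$ on the earlier variables of $X_j$. Define
$$v_z(\sigma)=\begin{cases}\log_s(1/p_z(\sigma))&z\in\sigma,\\0&z\notin\sigma,\end{cases}\qquad\qquad\omega_z=\mathbb E\,v_z(\sigma).$$
For $A\subseteq X$, put $v(\sigma,A)=\sum_{z\in A}v_z(\sigma)$ and $\omega(A)=\sum_{z\in A}\omega_z$. For $z\in X_j$, the value $v_z(\sigma)$ depends only on $\sigma\cap X_j$.

**Lemma 4.3.**

1. *$v(\sigma,X_j)\le1$ for all $\sigma$ and $j$. In particular $\omega(X_j)\le1$.*
2. *$\omega(X)\ge\frac12\log_s\|Q\|$.*
3. *For every $\tau\subseteq X$, $\ \mathbb E\big[\mathbf 1[\tau\subseteq\sigma]\,s^{v(\sigma,\tau)}\big]\le1$.*

*Proof.* Sample $\sigma$ one variable at a time, including $z$ with probability $p_z$.

(1) The probabilities of all decisions in $X_j$ multiply to $1/|\mathcal S_j|\ge1/s$. The quantity $s^{-v(\sigma,X_j)}$ is the product of only some of them.

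(2) Since $\mathcal S_j$ is closed under subsets, $p_z\le\frac12$. For $p\in[0,\frac12]$ we have $p\log\frac1p\ge(1-p)\log\frac1{1-p}$, because the difference is concave and vanishes at both ends. So $\omega_z=\mathbb E[p_z\log_s(1/p_z)]$ is at least half the conditional entropy, in base $s$, of the decision at $z$. By the chain rule these entropies sum to $\log_s|\mathcal S|=\log_s\|Q\|$.

(3) Change the sampler so that it always includes the variables of $\tau$, and aborts if it meets one with $p_z=0$. It outputs each $\sigma\in\mathcal S$ containing $\tau$ with probability $s^{v(\sigma,\tau)}/|\mathcal S|$. These probabilities sum to at most 1. □

### 4.3 Avoiding Sparse Patterns

The threshold in the next lemma does not depend on the number $h$ of sets.

**Lemma 4.4.** *Let $A_1,\dots,A_h\subseteq X$ be disjoint sets with $\omega(A_i)\ge40$. Let $T_i\subseteq\{0,1\}^{A_i}$ satisfy $1\le|T_i|\le s$. Then $Q$ has a monomial $M$ with $M_{A_i}\notin T_i$ for all $i$.*

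*Proof.* Let $K_i=\mathrm{SM}(T_i)$. It suffices to find $\sigma\in\mathcal S$ with $\sigma\cap A_i\notin K_i$ for all $i$. Indeed, there are then polynomials $g_i\in\mathbb R[A_i]$ that vanish on $T_i$ and have leading monomial $\sigma\cap A_i$. The leading monomial of $\prod_ig_i$ is a subset of $\sigma$, so it lies in $\mathcal S$. Hence $\prod_ig_i$ is nonzero at some $M\in\operatorname{supp}Q$, and this $M$ works.

Define
$$\phi_i(\sigma)=\min\Big\{1,\ \tfrac1{40}\min_{\tau\in K_i}v(\sigma,A_i\setminus\tau)\Big\},\qquad W(I)=\mathbb E\prod_{l\in I}\phi_l(\sigma).$$
If $\sigma\cap A_i\in K_i$ then $\phi_i(\sigma)=0$. So it is enough to prove $W([h])>0$. We show by induction on $|I|$ that
$$W(I\cup\{i\})\ge\tfrac12W(I)\qquad\text{for }i\notin I.$$
The induction hypothesis gives $W(I)>0$ and $W(I\setminus S)\le2^{|S|}W(I)$ for all $S\subseteq I$. Let $\mu$ be the distribution on $\mathcal S$ proportional to $\prod_{l\in I}\phi_l$. We must show that $\mathbb E_\mu\phi_i\ge\frac12$.

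**Step 1: $\mu$ is nearly uniform on any few parts.** Let $X'$ be a union of $r$ parts, and let $a$ be a possible value of $\sigma\cap X'$. Let $\rho(a)$ be the ratio of its probability under $\mu$ to its uniform probability. We claim that
$$2-e^{r/20}\le\rho(a)\le e^{r/20}.\tag{1}$$

Put $\sigma^-=\sigma\setminus X'\in\mathcal S$ and $\eta_l=v(a,A_l\cap X')/40$. Whenever $\sigma\cap X'=a$, we have
$$\phi_l(\sigma^-)\le\phi_l(\sigma)\le\phi_l(\sigma^-)+\eta_l.$$
The sets $A_l$ are disjoint, so $\sum_l\eta_l\le r/40$ by Lemma 4.3(1).

Let $W^-(I')=\mathbb E\prod_{l\in I'}\phi_l(\sigma^-)$, which is at most $W(I')$. Under the uniform distribution, $\sigma^-$ is independent of $\sigma\cap X'$. Multiply the inequalities above over $l\in I$, expand, and take expectations conditioned on $\sigma\cap X'=a$. This gives
$$0\le\rho(a)W(I)-W^-(I)\le\sum_{\emptyset\ne S\subseteq I}W(I\setminus S)\prod_{l\in S}\eta_l\le W(I)\Big(\prod_{l\in I}(1+2\eta_l)-1\Big).$$
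So all the values $\rho(a)$ lie in one interval of length $e^{r/20}-1$. Their uniform average is 1, and (1) follows.

**Step 2: $v(\sigma,A_i)$ is usually large.** Let $\xi=v(\sigma,A_i)/\omega(A_i)$. It is a sum of nonnegative terms, one for each part, and each term is at most $1/40$. Under the uniform distribution these terms are independent, so $\mathbb E\xi=1$ and $\mathbb E\xi^2\le1+\frac1{40}$.

Apply (1) to each term and to each product of two terms. We get
$$\mathbb E_\mu\xi\ge2-e^{0.05}>0.94,\qquad\mathbb E_\mu\xi^2\le1.025\,e^{0.1}<1.14 .$$
Since $\min\{1,\xi\}\ge\xi-\xi^2/4$, it follows that $\mathbb E_\mu\min\{1,\xi\}>0.65$.

**Step 3: members of $K_i$ account for little of it.** Let $\zeta=\max_{\tau\in K_i}v(\sigma,\tau)$. The family $K_i$ is closed under subsets. So the maximum is attained at some $\tau\subseteq\sigma$, and every $\tau\in K_i$ has at most $\log_2s$ elements. Each $\tau$ therefore meets at most $\log_2s$ parts. By (1) and Lemma 4.3(3),
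$$\mathbb E_\mu s^{\zeta}\le\sum_{\tau\in K_i}\mathbb E_\mu\big[\mathbf 1[\tau\subseteq\sigma]\,s^{v(\sigma,\tau)}\big]\le s\cdot e^{(\log_2s)/20}\le s^2 .$$
Jensen's inequality gives $\mathbb E_\mu\zeta\le2$.

Finally, $\phi_i=\min\{1,(v(\sigma,A_i)-\zeta)/40\}\ge\min\{1,\xi\}-\zeta/40$. Hence $\mathbb E_\mu\phi_i>0.65-0.05>\frac12$. □

### 4.4 The Examples

*Proof of Theorem 2.* For $j\in[m]$, let $g_j,h_j$ be coprime and linearly independent multilinear polynomials, with disjoint variables for different $j$. Put $f_j=g_j+h_j$. Telescoping gives
$$\prod_{j=1}^mf_j=\sum_{j=1}^mg_1\cdots g_{j-1}\,h_j\,f_{j+1}\cdots f_m+\prod_{j=1}^mg_j.\tag{2}$$
This is an identity with $m+2$ gates. It is simple because $\prod f_j$ and $\prod g_j$ are coprime.

The $2^m$ products that take $g_j$ or $h_j$ for each $j$ are linearly independent. The terms on the right of (2) are sums of disjoint nonempty sets of these products, so they are linearly independent too. If a nonempty proper subsum of the identity vanished, so would its complement, and one of the two would involve only the right side. Hence the identity is minimal.

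For part 1, take $m=k-2$. For each $j$, let $\alpha,\beta,\gamma,\kappa$ be sums of $s/2$ fresh variables each, and set
$$g_j=(\alpha-\beta)(\gamma-\kappa),\qquad h_j=(\alpha-\kappa)(\beta-\gamma),\qquad f_j=(\alpha-\gamma)(\beta-\kappa).$$
Every linear factor has $s$ monomials, and $\|\prod f_j\|=s^{2(k-2)}$.

For part 2, split the $n$ variables into $m=\lceil n/\lfloor\log_2s\rfloor\rceil$ nonempty groups of size at most $\log_2s$. Let $f_j$ be the product of $1+z$ over the variables $z$ of the $j$-th group. Take $g_j=1$ and $h_j=f_j-1$. □

## 5 The Sparsity Bound

We prove Theorem 1 in the following more general form.

**Theorem 5.1.** *In the setting of Section 4, $\|Q\|\le s^{c(k-1)}$.*

Theorem 1 follows by naming any nonconstant gate $F_1$ and taking $Q=F_1$.

### 5.1 Options and Peeling

Let $X^+=\{z\in X:\omega_z>0\}$, and let $U\subseteq X^+$ be nonempty. An *option* $o$ of a gate $i\in N(U)$ consists of a set $Z_o\subseteq U$ and a probability measure $\nu_o$ on $Z_o$. Each $y\in U$ at which $i$ differs gives options as follows.

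- **Light.** If $\omega(B(i,y)\cap U)<80$, there is an option with $Z_o=Z(i,y)\cap U$ and with $\nu_o$ the point mass at $y$.
- **Heavy.** For each $A\subseteq B(i,y)\cap U$ with $80\le\omega(A)\le81$, there is an option with $Z_o=A$ and $\nu_o(z)=\omega_z/\omega(A)$.

Every $\omega_z$ is at most 1, so each such $y$ gives at least one option. By Lemma 4.3(1), every option has $\omega(Z_o)\le81$. The *load* of $o$ is the vector on $X^+$ given by
$$u_o(z)=\frac{\mathbf 1[z\in Z_o]}{81}+\frac{\nu_o(z)}{\omega_z}.$$
It satisfies $\langle\omega,u_o\rangle\le2$.

**Lemma 5.2.** *Let $\varepsilon>0$ and suppose $\omega(X)>4(k-1)/\varepsilon$. Then there is a nonempty $U\subseteq X^+$, and a random option $o_i$ for each $i\in N(U)$, such that*
$$\sum_{i\in N(U)}\mathbb E\,u_{o_i}(z)\le\varepsilon\qquad\text{for all }z\in U.\tag{3}$$

*Proof.* Suppose not. By the minimax theorem, every nonempty $U\subseteq X^+$ carries a probability vector $\pi$ with
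$$\sum_{i\in N(U)}\ \min_o\,\langle\pi,u_o\rangle>\varepsilon,\tag{4}$$
where the minimum is over the options of $i$ in $U$.

Start with the vector $\omega$ and decrease it in rounds. In round $r$, let $U_r$ be the support of the current vector, and let $\pi_r$ satisfy (4) for $U_r$. Subtract $t_r\pi_r$, where $t_r>0$ is as large as possible subject to the result being nonnegative. The support shrinks in every round, so the process ends with
$$\sum_rt_r\pi_r=\omega,\qquad\sum_rt_r=\omega(X).$$
In round $r$, charge each gate $i\in N(U_r)$ the amount $t_r\min_o\langle\pi_r,u_o\rangle$. By (4), the total charge exceeds $\varepsilon\,\omega(X)>4(k-1)$. We get a contradiction by showing that no gate pays more than 4.

Fix $i\in N(U_1)$. Among the variables at which $i$ differs, let $y$ be one that stays in the support longest. Gate $i$ pays only in rounds with $y\in U_r$. Put $B=B(i,y)$, and divide these rounds into two phases, either of which may be empty.

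The first phase consists of the rounds with $\omega(B\cap U_r)\ge80$. Take a heavy option $o$ from the last of them. It is also an option in every earlier round. So the charge in this phase is at most $\sum_rt_r\langle\pi_r,u_o\rangle\le\langle\omega,u_o\rangle\le2$.

In each remaining round, $y$ gives a light option. Let $o$ be this option in the first such round. Since $U_r$ shrinks, the later light options at $y$ have loads at most $u_o$ in every coordinate. So the charge in this phase is also at most $\langle\omega,u_o\rangle\le2$. □

### 5.2 Proof of Theorem 5.1

Let $\varepsilon=1/1296$, so that $c=8/\varepsilon$. Suppose $\|Q\|>s^{c(k-1)}$. By Lemma 4.3(2), $\omega(X)>4(k-1)/\varepsilon$. Take $U$ and the random options $o_i$ from Lemma 5.2, and sample the options independently.

By (3), every $z\in U$ satisfies
$$\sum_j\Pr[z\in Z_{o_j}]\le81\varepsilon,\qquad\sum_j\mathbb E\,\nu_{o_j}(z)\le\varepsilon\,\omega_z.$$
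Hence every fixed option $o$ satisfies
$$\sum_j\mathbb E\,\nu_o(Z_{o_j})\le81\varepsilon,\qquad\sum_j\mathbb E\,\nu_{o_j}(Z_o)\le\varepsilon\,\omega(Z_o)\le81\varepsilon.$$
Since $324\varepsilon=\frac14$, Lemma 3.2 applies with $\delta(o,o')=2\nu_o(Z_{o'})$. We can therefore fix the options so that
$$\nu_{o_i}\Big(\bigcup_{j\ne i}Z_{o_j}\Big)<\tfrac12\qquad\text{for all }i\in N(U).\tag{5}$$
Let $L$ and $H$ be the sets of gates whose options are light and heavy, respectively.

For $i\in L$, let $y_i$ be the point on which $\nu_{o_i}$ is concentrated. By (5), $y_i\notin Z_{o_j}$ for all $j\ne i$.

For $i\in H$, let $A_i=Z_{o_i}\setminus\bigcup_{j\ne i}Z_{o_j}$. These sets are disjoint, and (5) gives $\omega(A_i)>40$. Let $A$ be their union. Conditions 1 and 2 of Lemma 4.2 hold, because $Z_{o_i}=Z(i,y_i)\cap U$ for $i\in L$.

For $i\in H$, let $T_i$ be the set of restrictions to $A_i$ of the monomials of $F_i$. Since $\omega(A_i)>1$, the set $A_i$ has more than one element, so it lies within the variables of one irreducible factor of $F_i$. Thus $|T_i|\le s$. Lemma 4.4 gives a monomial $M$ of $Q$ with $M_{A_i}\notin T_i$ for all $i\in H$. So condition 3 holds as well, which contradicts Lemma 4.2. □

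### 5.3 Consequences

*Proof of Corollary 1.1.* Partition the gates of $C-C'$ into minimal identities. Dividing one of them by the gcd of its gates gives a simple and minimal identity with at most $2k$ gates. By Theorem 1, any two of its gates are at distance at most $s^{2ck}$. So each of these identities contains at most one gate of $C$.

An identity that contains a gate of $C$ must also contain a gate of $C'$. Since $C'$ has at most $k$ gates, each identity consists of exactly one gate from each circuit. So the gates coincide.

For the example, choose distinct $t_1,\dots,t_{2k}\in\mathbb F$. Let $\alpha_j,\beta_j$, for $j\in[2k-2]$, be sums of $s/2$ fresh variables each. Put
$$F_i=\prod_{l\ne i}(t_i-t_l)^{-1}\cdot\prod_{j=1}^{2k-2}(\alpha_j+t_i\beta_j).$$
By Lagrange interpolation, $\sum_iF_i$ is the coefficient of $t^{2k-1}$ in $\prod_j(\alpha_j+t\beta_j)$, which is zero. The gates are pairwise coprime, and all but at most one have $s^{2k-2}$ monomials. So $\sum_{i\le k}F_i$ and $-\sum_{i>k}F_i$ are the required circuits. □

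*Proof of Corollary 1.2.* Assume $Q$ is nonconstant, and let $f\ne0$ be the polynomial computed. Adding $-f$ to the $k$ gates gives a vanishing sum in which no nonempty proper subsum vanishes. Apply Theorem 5.1 to these $k+1$ polynomials, with $-f$ in the role of $F_1$. □

### 5.4 Depth-3 Circuits

*Proof of Theorem 3.* The identity in Theorem 2(1) has depth 3, and each $j$ contributes 3 to its rank. This gives rank $3(k-2)$. For the upper bound, let $Q=F_1$ have $d$ nonconstant affine factors.

**The degree.** We show that $d\le4(k-2)$, and may assume $d\ge1$. Let $U$ initially contain one variable from each factor of $F_1$. The product $M$ of these variables is a monomial of $F_1$. We shrink $U$ in rounds until it is empty.

Call $i\in N(U)$ *wide* if some factor of $F_i$ contains two variables of $U$, and *narrow* otherwise. Build a graph with one class for each $i\in N(U)$:

- The class of a wide gate consists of the pairs from $U$ that lie in one of its factors.
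- The class of a narrow gate consists of the singletons from $U$ at which it differs.
- Two vertices of different classes are adjacent if they intersect and at least one is a singleton.

An independent set meeting every class would contradict Lemma 4.2, with $L$ the narrow gates, the $y_i$ their chosen singletons, and $A$ the union of the chosen pairs. Indeed, a narrow gate has $Z(i,y)\cap U=\{y\}$, and no monomial of a wide gate contains both variables of its pair.

So Lemma 3.3 gives a set $I$ of gates and at most $|I|-1$ edges. Each edge involves at most two variables. Together these at most $2(|I|-1)$ variables meet every vertex in the classes of $I$. Delete them from $U$.

The wide gates of $I$ stop being wide, and its narrow gates leave $N(U)$. Neither change is ever reversed, so each of the gates $2,\dots,k$ belongs to $I$ at most twice. If there are at least two rounds, then $d\le4(k-1)-4=4(k-2)$. If there is one round, then $d\le2(k-2)$.

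**The rank.** For $I\subseteq\{2,\dots,k\}$, let $V_I$ be the span of the linear parts of the factors of the gates in $I\cup\{1\}$. Let $I$ maximize $|I|-\dim V_I$, and suppose that some gate lies outside $I\cup\{1\}$.

By maximality and Lemma 3.4, we can choose one factor from each outside gate so that their linear parts are independent modulo $V_I$. Set these factors to zero. This kills the outside gates. It leaves $F_1+\sum_{i\in I}F_i$ unchanged as a polynomial in a basis of $V_I$. So this sum is zero, contradicting minimality.

Hence $\{2,\dots,k\}$ is the only maximizer. Comparing it with $\emptyset$ gives $k-1-\operatorname{rank}>-d$. Therefore $\operatorname{rank}\le d+k-2\le5(k-2)$. □

## 6 Open Questions

- **The constant in the exponent.** Is the example of Theorem 2 extremal, so that $\|F_i\|\le s^{2(k-2)}$ always holds? For depth 3, is the largest rank exactly $3(k-2)$?

- **Reconstruction at the optimal distance.** Corollary 1.1 shows that gates at distance $s^{O(k)}$ are determined by the polynomial. Can they be recovered from black-box access in time $(ns|\mathbb F|)^{O(k)}$? Our proof needs the factors of the gates in order to choose its options, so it does not give such an algorithm.

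- **Identity testing.** Is there a hitting set of size $(ns)^{O(k)}$, constructible in comparable time, for multilinear $\Sigma\Pi\Sigma\Pi(k)$ circuits of size $s$?
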